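# Exactly Uniform Sets of Polynomial Size in Classical Groups and Primitive Permutation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to replace a random element of a finite group by a random element of a small subset, with zero error. For all $n,t,q$, we construct a set of $q^{O(nt)}$ invertible $n\times n$ matrices over $\mathbb F_q$ that acts on $t$-tuples of vectors exactly as $\mathrm{GL}_n(q)$ does. The size is optimal up to the constant in the exponent, and the $i$-th matrix is computable in deterministic time $\mathrm{poly}(n,\log q)$. The construction also covers $\mathrm{SL}_n(q)$ and $\mathrm{Sp}_n(q)$.

We then show that every finite simple group of Lie type has a multiset of $D^{O(1)}$ elements that exactly averages all representations of dimension at most $D$. From this we deduce that every primitive permutation group on a set $X$ has an exactly uniform subset of size $|X|^{O(1)}$. This proves a conjecture of Kuperberg, Lovett and Peled for all primitive groups.

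## 1 Introduction

In the exact uniformity problem, a finite group $G$ acts on a set $X$. We seek a small subset $T\subseteq G$ whose random element moves each point with exactly the same probabilities as a random element of $G$. For a transitive action this forces $|T|\ge|X|$. Kuperberg, Lovett and Peled [KLP12, KLP17] proved that size $|X|^{O(1)}$ is attainable when $S_n$ acts on $t$-tuples. In [KLP12] they conjectured the same for every transitive action.

Our starting point is the work of Pham and Ta [PT26] on learning random hypergraphs. Their Section 4.2 makes a faster decoder conditional on permutations of $N$ points that are $3$-wise independent up to error $O(N^{-3})$ and can be evaluated in both directions in near-constant time. Affine maps of $\mathbb F_2^n$ are natural candidates: they form a $3$-transitive group, and they carry the blocks of a binary hierarchy to affine subspaces. However, a random invertible matrix costs about $n^2$ random bits, and $n$ inner products per evaluation. This leads us to ask for small exactly uniform subsets of $\mathrm{GL}_n(q)$. Answering that question also gives the main step toward all primitive groups.

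There are three difficulties.

- Rank-metric codes give $t$-wise uniform linear maps, but they contain singular matrices. Discarding these need not preserve exactness.
- An almost uniform distribution can be reweighted to an exact one. The weights solve a linear system of size $q^{\Theta(nt)}$, which gives neither a small common denominator nor a fast sampler.
- A primitive action need not be an action on vectors, so we must control all representations of small dimension.

### 1.1 Related Work

Non-adaptive learning of random hypergraphs was studied in [ART25, PT26]. The permutation step comes from the graph algorithm of Ta and Scarlett [TS25], where pairwise independence suffices. See also the later work [Ta26].

For symmetric groups, Kaplan, Naor and Reingold [KNR09] constructed almost $t$-wise independent families of size $n^{O(t)}$. Exact families of that size exist by [KLP17], and much larger explicit ones appear in [FPY15]. For arbitrary actions, Alon and Lovett [AL13] obtained exact distributions with small support and unequal weights.

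For $\mathrm{GL}_n(q)$ and fixed $t$, Ernst and Schmidt [ES24] proved that there are $t$-wise uniform subsets forming a vanishing fraction of the group. The related subspace designs exist with $q^{O(nt)}$ blocks [FLV14], and with all admissible parameters when $n$ is large [KSS22]. Both proofs are probabilistic. We know of no published bound $q^{O(nt)}$ for $\mathrm{GL}_n(q)$.

We borrow several ideas. Our mixing step is a linear Feistel network, in the spirit of [NR99]. Setting aside random structure to absorb a signed correction is familiar from design theory [Kee14]. Lifting a design through a Gelfand pair is the method of [BNOZ22] for compact groups.

### 1.2 Technical overview and contributions

- **Invertible matrices (Theorem 1).** We draw an almost uniform matrix $\alpha$ and output $\alpha b$, where $b-I$ has rank $O(t)$. An interpolation identity writes the error, translated by $\alpha^{-1}$, as a small signed combination of such matrices $b$. A slight change in the law of $b$ then cancels the error exactly. We sample one term of the correction instead of computing all of it.
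- **Groups of Lie type (Theorem 2).** The other classical groups reduce to $\mathrm{GL}_d(q)$ and a quadrature problem in one variable.
- **Primitive groups (Theorem 3).** The O'Nan–Scott theorem and the classification of finite simple groups leave only alternating groups acting on subsets and partitions. We treat these with the criterion of [KLP17].

| Reference | Action | Size | Guarantee |
|---|---|---|---|
| [KNR09] | $S_n$ on $t$-tuples | $n^{O(t)}$ | approximate, explicit |
| [AL13] | any | $\lvert X\rvert^{O(1)}$ | exact, unequal weights |
| [KLP17] | $S_n$ on $t$-tuples | $n^{O(t)}$ | exact, existence |
| [ES24] | $\mathrm{GL}_n(q)$, fixed $t$ | $o(\lvert\mathrm{GL}_n(q)\rvert)$ | exact, existence |
| **Theorem 1** | $\mathrm{GL},\mathrm{SL},\mathrm{Sp}$, all $t$ | $q^{O(nt)}$ | exact, explicit |
| **Theorem 3** | any primitive | $\lvert X\rvert^{O(1)}$ | exact, existence |

*Table 1: Small uniform families in finite groups.*

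## 2 Problem Setup

A nonempty multiset $T$ in $G$ is **$X$-uniform** if
$$\mathbb P_{g\in T}[gx=y]=\mathbb P_{g\in G}[gx=y]\qquad\text{for all }x,y\in X.$$
For $G\le\mathrm{GL}(V)$, **$t$-wise uniform** means $V^t$-uniform.

We identify signed measures on $G$ with elements of the group algebra, and write $e_T$ for the uniform distribution on $T$. Representations are complex. We say that $T$ **kills** $\rho$ if $\rho(e_T)=0$. A **$D$-design** is a multiset that kills every nontrivial irreducible representation of dimension at most $D$. We use four elementary facts.

- **(P1)** $T$ is $X$-uniform if and only if it kills the nontrivial irreducible constituents of $\mathbb C^X$. In particular, an $|X|$-design is $X$-uniform.
- **(P2)** The product multiset $T_1T_2$ kills whatever $T_1$ or $T_2$ kills.
- **(P3)** If $T$ is a $D$-design of $H\le G$, then $\rho(e_T)=\rho(e_H)$ for every representation $\rho$ of $G$ of dimension at most $D$.
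- **(P4)** Surjective homomorphisms map $D$-designs to $D$-designs. If $T$ is a $D[G:H]$-design of $G$, then $T\cap H$ is a $D$-design of $H$.

For the last claim, extend a matrix coefficient of $H$ by zero. The result is a matrix coefficient of the induced representation, so it has the same mean on $T$ as on $G$. The trivial coefficient shows that $T\cap H$ is nonempty.

### 2.1 Mathematical and Computational Assumptions

All implied constants are absolute. The field $\mathbb F_q$ is given by an irreducible polynomial over its prime field. A multiset $g_1,\dots,g_m$ of $n\times n$ matrices is **explicit** if $m$ and the map $i\mapsto g_i$ are computable in deterministic time $\mathrm{poly}(n,\log q)$. The full groups $\mathrm{GL}_n(q)$, $\mathrm{SL}_n(q)$ and $\mathrm{Sp}_n(q)$ are explicit, since one can choose the images of basis vectors in turn.

Through Lemma 5, we take $V=\mathbb F_q^n$, $G=\mathrm{GL}(V)$ and $n\ge240t$. Put
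$$\Delta=(2t+1)\,q^{nt}\prod_{i=1}^{7t}(q^i-1)(q^{n-i+1}-1)=q^{O(nt)}.$$
A randomized procedure is **short** if:

1. it runs in time $\mathrm{poly}(n,\log q)$;
2. it makes $O(1)$ uniform draws, from sets whose sizes divide $\Delta^{O(1)}$;
3. every weight that it outputs lies in $\Delta^{-O(1)}\mathbb Z$.

Each draw can be simulated by reducing a uniform integer below $\Delta^{O(1)}$ modulo the size of the set. Hence a short procedure that outputs a matrix defines an explicit multiset of size $q^{O(nt)}$.

The following draws qualify: a point of an affine space of dimension $O(nt)$; at most $2t$ independent vectors; a subspace $W$ of codimension at most $7t$; a subspace $W$ of codimension at most $3t$ containing a given subspace of dimension at most $2t$; and an element of $G$ fixing such a $W$ pointwise. Subspaces are drawn as common kernels of independent linear forms.

### 2.2 Levels

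Let $Y_j$ be the set of injective linear maps $\mathbb F_q^j\to V$, that is, of independent $j$-tuples. Let $\mathrm{Fix}(W)$ be the pointwise stabilizer of a subspace $W$. The **level** of an irreducible representation is the least $\dim W$ for which it has a nonzero $\mathrm{Fix}(W)$-fixed vector. The constituents of $\mathbb C^{Y_t}$, and also of $\mathbb C^{V^t}$, are exactly those of level at most $t$. We write

- $\mu\equiv\nu$ if $\mu$ and $\nu$ act equally on all levels at most $t$;
- $\mu\approx\nu$ if they act equally on all levels in $(t/2,t]$.

Both relations respect sums and products.

For $x,y\in Y_j$, let $U_{x\to y}$ be the uniform distribution on $\{g:gx=y\}$. Then $gU_{x\to y}=U_{x\to gy}$. Since $U_{x\to y}$ is a translate of $e_{\mathrm{Fix}(\operatorname{im}x)}$, it acts as zero on levels above $j$.

### 2.3 Interpolation Between Stabilizers

For a subspace $W_0$, let $Q_s^{W_0}$ be the average of $e_{\mathrm{Fix}(W)}$ over all $s$-dimensional $W\supseteq W_0$. We write $Q_s$ when $W_0=0$.

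**Lemma 1.** *For $x,y\in Y_t$, the probability that $gx=y$ under $Q_s^{W_0}$ is a polynomial in $q^s$ of degree at most $2t$, throughout the range $\dim W_0\le s\le n-t$.*

The proof is in Appendix B. By Lagrange interpolation, any $s$ and any $2t+1$ consecutive integers $s_0,\dots,s_{2t}$ in this range satisfy
$$Q_s^{W_0}\equiv\sum_{i=0}^{2t}c_i\,Q_{s_i}^{W_0},\qquad c_i=\prod_{l\ne i}\frac{q^s-q^{s_l}}{q^{s_i}-q^{s_l}}.\tag{1}$$
The denominator of $c_i$ is a nonzero integer dividing $\Delta^2$, and $|c_i|\le q^{2nt}$.

## 3 Low-Rank Correction Approach for Invertible Matrices

We build a multiset that kills the levels in $(t/2,t]$. It has two components: a mixing step and an exact correction.

### 3.1 Mixing Procedure

The next lemma restates the rank-metric codes of [Del78, Rot91]. Its proof is in Appendix B. We write $\langle Y,A\rangle=\sum_{i,l}Y_{il}A_{il}$.

**Lemma 2.** *For $a,b,t\le n$, one can compute in polynomial time a subspace $\mathcal C\subseteq\mathbb F_q^{a\times b}$ of dimension at most $2nt$ that is orthogonal to no nonzero matrix of rank at most $t$. For any $v_1,\dots,v_t$, the tuple $(Av_i)_i$ has the same law for uniform $A\in\mathcal C$ as for a uniform matrix $A$.*

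Split $V=V_0\oplus V_1$, with dimensions $n_0=\lceil n/2\rceil$ and $n_1=\lfloor n/2\rfloor$. Let $N_0$ and $N_1$ be the groups of all shears
$$\tau_0(A):(u,v)\mapsto(u+Av,\,v),\qquad \tau_1(A):(u,v)\mapsto(u,\,v+Au),$$
respectively. Put $\Phi=e_{N_1}e_{N_0}$ and $L=278$.

> **Algorithm 1: Mixing Procedure**
>
> 1. Set $\alpha\gets I$.
> 2. Repeat $L$ times: draw $A_0,A_1$ from the codes of Lemma 2, and set $\alpha\gets\tau_1(A_1)\tau_0(A_0)\alpha$.
> 3. Return $\alpha$.

This procedure is short, and its law satisfies $\mathbb E[\alpha]\equiv\Phi^L$.

### 3.2 Correction Procedure

Let $\Omega$ be the set of pairs $(W,b)$ with $\operatorname{codim}W=7t$ and $b\in\mathrm{Fix}(W)$. Then $|\Omega|\le q^{14nt}$. For a uniform pair, $b$ has law $\beta:=Q_{n-7t}$.

Call $\sigma\in G$ **local** if $\operatorname{rank}(\sigma-I)\le7t$. For local $\sigma$, Gaussian elimination selects a subspace $W(\sigma)$ with $(W(\sigma),\sigma)\in\Omega$.

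**Lemma 3.** *Given $x,y\in Y_j$ with $0\le j\le2t$, a short procedure outputs a weight $w$ and a local $\sigma$ such that*
$$\mathbb E[w\sigma]\equiv U_{x\to y},\qquad\mathbb E[w]=1,\qquad|w|\le q^{3nt}.$$
*For $j=0$ this represents $e_G$.*

*Proof.* Choose $\sigma_0$ with $\sigma_0x=y$ that preserves $\operatorname{im}x+\operatorname{im}y$ and fixes a complement pointwise. Then $\operatorname{rank}(\sigma_0-I)\le4t$, and $U_{x\to y}=\sigma_0Q_j^{\operatorname{im}x}$.

Apply (1) with $s_i=n-3t+i$. Draw $i$ uniformly, draw $g$ from $Q_{s_i}^{\operatorname{im}x}$, and output $w=(2t+1)c_i$ and $\sigma=\sigma_0g$. Since $\operatorname{rank}(g-I)\le3t$, the matrix $\sigma$ is local. The Lagrange coefficients sum to $1$. ∎

**Lemma 4.** *A short procedure outputs a weight $w$ and tuples $x,y\in Y_j$, for some $j\le2t$, such that*
$$\mathbb E[w\,U_{x\to y}]\approx\Phi^L\beta,\qquad|w|\le q^{-20nt}.$$

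The proof is in Appendix B.

> **Algorithm 2: Correction Procedure**
>
> 1. Draw $\alpha$ by Algorithm 1, and independently draw $(w,x,y)$ by Lemma 4.
> 2. By Lemma 3, independently draw $(w_1,\sigma_1)$ for $U_{x\to\alpha^{-1}y}$ and $(w_2,\sigma_2)$ for $e_G$.
> 3. Set $\omega\gets ww_1w_2$. If $\omega<0$, negate it and exchange $\sigma_1$ with $\sigma_2$.
> 4. Draw $(W,b)$ uniformly from $\Omega$.
> 5. If $(W,b)=(W(\sigma_1),\sigma_1)$, then with probability $\omega|\Omega|$ set $b\gets\sigma_2$.
> 6. Return $\alpha b$.

### 3.3 Algorithmic Guarantees

**Lemma 5 (Exact Cancellation).** *Algorithm 2 is short, and its multiset kills every irreducible representation of level in $(t/2,t]$.*

*Proof.* We have $\omega|\Omega|\le q^{-20nt+6nt+14nt}=1$ and $\omega\in\Delta^{-O(1)}\mathbb Z$. So Step 5 is a valid draw, and the algorithm is short.

Condition on $\alpha$. Step 5 moves probability $\omega$ from $\sigma_1$ to $\sigma_2$, and Step 3 leaves $\omega(\sigma_2-\sigma_1)$ unchanged. Thus the final law of $b$ is $\beta+Z_\alpha$, where, in terms of the variables of Step 2,
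$$Z_\alpha=\mathbb E[ww_1w_2(\sigma_2-\sigma_1)]\equiv\mathbb E\big[w(e_G-\alpha^{-1}U_{x\to y})\big]\approx-\alpha^{-1}\Phi^L\beta .$$
The middle step uses $\mathbb Ew_1=\mathbb Ew_2=1$, and the last uses $e_G\approx0$. The law of the output is therefore
$$\mathbb E_\alpha[\alpha(\beta+Z_\alpha)]\approx\Phi^L\beta-\Phi^L\beta=0.\qquad∎$$

From here on we drop the assumption $n\ge240t$.

**Theorem 1.** *Let $q$ be a prime power, let $1\le t\le n$, and let $G$ be $\mathrm{GL}_n(q)$, $\mathrm{SL}_n(q)$ or, for even $n$, $\mathrm{Sp}_n(q)$. Then $G$ contains an explicit $t$-wise uniform set of $q^{O(nt)}$ distinct matrices.*

In $\mathrm{GL}_n(q)$, every such set has at least $|Y_t|\ge q^{nt}/4$ elements. Before proving the theorem, we pass from levels to dimensions.

**Lemma 6.** *For $D\ge q^n$, the group $\mathrm{GL}_n(q)$ has an explicit $D$-design of size $D^{O(1)}$. Its intersection with $\mathrm{SL}_n(q)$ is also explicit.*

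*Proof.* Put $t=\lceil10\log_q(D)/n\rceil$, so that $q^{nt}\le D^{11}$. If $n<240t$, take the whole group.

Otherwise, let $T_0$ be the product of the multisets of Lemma 5 with parameters $t,\lfloor t/2\rfloor,\lfloor t/4\rfloor,\dots,1$. These parameters sum to at most $2t$, so $|T_0|=q^{O(nt)}$. By (P2), $T_0$ kills levels $1,\dots,t$.

Let $H=\mathrm{GL}_{t+1}(q)$ act on the first $t+1$ coordinates. The stabilizer in $H$ of any $y\in Y_t$ contains the pointwise stabilizer of a hyperplane of $\mathbb F_q^{t+1}$, so it attains every nonzero determinant. Hence $H$ kills $\mathbb C^{Y_t}\otimes(\chi\circ\det)$ for every nontrivial character $\chi$.

By Fact A.1, an irreducible representation of dimension at most $D$ is a determinant twist of one of level at most $t$. Thus $T_0H$ is a $D$-design. To list its elements of determinant $1$, pair each $g\in T_0$ with the elements of $H$ of determinant $(\det g)^{-1}$. ∎

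**Lemma 7.** *Let $G$ be the isometry group of a nondegenerate alternating, Hermitian or quadratic form on $\mathbb F_q^n$. For quadratic forms in characteristic $2$, assume that $n$ is even. For $D\ge q^n$, the group $G$ has a $D$-design of size $D^{O(1)}$. For $\mathrm{Sp}_n(q)$ it is explicit.*

The proof is in Appendix C.

*Proof of Theorem 1.* If $n=O(t)$, take $G$ itself. So assume that $n/t$ exceeds a large constant.

- **Uniformity and size.** For $\mathrm{GL}$ and $\mathrm{Sp}$, apply Lemma 6 or Lemma 7 with $D=q^{nt}$. For $\mathrm{SL}$, apply Lemma 6 with $D=q^{nt+1}$ and use (P4). By (P1), we obtain an explicit $t$-wise uniform multiset $g_1,\dots,g_m$ with $m=q^{O(nt)}$.

- **Distinctness.** The group $G$ contains a group $N$ of shears that is an $\mathbb F_q$-space of dimension at least $n^2/10$. It has a computable subspace $N'$ of dimension $O(nt)$ such that $e_{N'}$ and $e_N$ act equally on $V^t$. This is Lemma 2 for $\mathrm{GL}$ and $\mathrm{SL}$, and Step 1 of Appendix C for $\mathrm{Sp}$.

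  Let $\hat g_i$ be a canonical representative of $g_iN$, and choose $u_1,\dots,u_m\in N$ in distinct cosets of $N'$. Put
  $$T=\{\hat g_iu_iv:\ 1\le i\le m,\ v\in N'\}.$$
  A product determines its coset of $N$, hence $\hat g_i$, hence $u_iv$, hence $i$ and $v$. So the products are distinct. On $V^t$, the measure $\hat g_iu_ie_{N'}$ acts as $g_ie_N$. Therefore $e_T$ acts as $e_Ge_N=e_G$.

- **Running time.** Each $g_iN$ is an affine space of matrices, so Gaussian elimination computes $\hat g_i$. We take $u_i$ to be the $i$-th vector of a fixed complement of $N'$ in $N$. ∎

## 4 Simple Groups and Primitive Groups

**Theorem 2.** *There is an absolute constant $C$ such that every finite simple group of Lie type has a $D$-design of size at most $D^C$, for every $D\ge2$.*

*Proof.* Let $\Gamma$ be the group. If it has no nontrivial irreducible representation of dimension at most $D$, take $\{1\}$. Otherwise Fact A.2 applies.

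If $\Gamma$ is exceptional, then $|\Gamma|\le D^{O(1)}$, and we take $\Gamma$. If it is classical, with natural module $\mathbb F_q^n$, then $q^n\le D^{O(1)}$. In that case $\Gamma$ is a quotient of a subgroup of index at most $4q$ in a group covered by Lemma 6 or Lemma 7. Here we regard odd-dimensional orthogonal groups in characteristic $2$ as symplectic groups. Apply the lemma with $\max(q^n,4qD)$ in place of $D$, and use (P4). ∎

**Theorem 3.** *There is an absolute constant $C$ such that every primitive permutation group on a finite set $X$ has an $X$-uniform subset of size at most $|X|^C$. The same holds for every transitive action of a finite simple group of Lie type.*

We need two further lemmas. The first is proved in Appendix D.

**Lemma 8.** *Let $X$ be the set of words $\{1,\dots,a\}^m$ with $2\le a<m$, or the set of $k$-subsets of $\{1,\dots,m\}$ with $1\le k<m/4$. Then $A_m$ has an $X$-uniform subset of size $|X|^{O(1)}$.*

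**Lemma 9.** *If $G$ has an $X$-uniform multiset $g_1,\dots,g_m$ and $|X|\ge2$, then it has an $X$-uniform subset of size $(m|X|)^{O(1)}$.*

*Proof.* Put $r=|X|^2$ and $K=mr+1$. If $|G|\le r^2(r+1)K$, take $G$.

Otherwise $G$ has at least $(|G|/r)^r>(r+1)^r\,r!\,K^r$ subsets of size $r$. The sum of the permutation matrices of such a subset takes at most $(r+1)^r$ values. So more than $r!K^r$ subsets have the same sum. By the sunflower lemma [ER60], some $K$ of them have all their pairwise intersections equal. Removing this intersection leaves $K$ disjoint nonempty sets with a common size $s\le r$ and a common matrix sum $\Sigma$.

For $i=1,\dots,m$, choose one of these sets, $P_i$, so that $g_iP_i$ avoids $g_1P_1,\dots,g_{i-1}P_{i-1}$. Fewer than $mr$ choices are excluded at each step. The union of the $g_iP_i$ has $ms$ elements. Its sum acts on $X$ as $(\sum_ig_i)\Sigma=me_G\Sigma=ms\,e_G$. ∎

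*Proof of Theorem 3.* Assume $|X|\ge2$. By Lemma 9, it suffices to find an $X$-uniform multiset of polynomial size in a transitive subgroup. Theorem 2 and (P1) then give the second assertion.

For a primitive group, apply Fact A.3. If the socle has order at most $|X|^2$, take the socle. Otherwise it is $\Gamma^l$ acting on $X=X_0^l$. If $T$ is $X_0$-uniform in $\Gamma$, then $T^l$ is $X$-uniform. So it suffices to treat $\Gamma$ on $X_0$. By the classification of finite simple groups, there are three cases.

- **$\Gamma$ is of Lie type.** Use Theorem 2 with $D=|X_0|$.
- **$\Gamma$ has bounded order.** Take $\Gamma$.
- **$\Gamma=A_m$ with $m$ large.** The point stabilizer is maximal in $A_m$ or $S_m$, and we consider its action on $\{1,\dots,m\}$.

  If it is primitive, Bochert's bound gives $|X_0|\ge\frac12\lfloor(m+1)/2\rfloor!$. Then $|A_m|\le|X_0|^{O(1)}$.

  If it is transitive and imprimitive, $X_0$ is the set of partitions into $a$ blocks of size $b$, with $a,b\ge2$. This is an equivariant image of an orbit on $\{1,\dots,a\}^m$, and $|X_0|\ge(a!)^{b-1}\ge a^{m/4}$. Lemma 8 applies.

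  If it is intransitive, $X_0$ is the set of $k$-subsets, with $k\le m/2$. For $k<m/4$, Lemma 8 applies directly. For $k\ge m/4$, the set $X_0$ is an orbit on $\{1,2\}^m$ of size at least $2^{m/4}$, and Lemma 8 applies again. ∎

## 5 Discussion

### 5.1 Permutations for Hierarchical Splitting

Take $q=2$, and let $g$ be the product of the outputs of Algorithm 2 with parameters $t,\lfloor t/2\rfloor,\dots,1$. Each shear with parameter $t'$ evaluates a linearized polynomial with $t'$ terms. Each local factor needs $O(t')$ inner products. So, once the factors are computed, $g$ and $g^{-1}$ can be applied with $O(t)$ operations in $\mathbb F_{2^n}$ and $O(t)$ inner products of $n$-bit words. If $n<240t$, a uniform invertible matrix meets the same bound.

For distinct $x_1,x_2,x_3\in\mathbb F_2^n$, the vectors $x_2-x_1$ and $x_3-x_1$ are independent. Taking $t=2$ and a uniform $c$, the maps $x\mapsto gx+c$ are therefore exactly $3$-wise independent permutations of $N=2^n$ points. They form a family of size $N^{O(1)}$ and need $O(1)$ such operations in either direction. This is the kind of family requested in [PT26], on binary domains. Möbius maps already give exact $3$-wise independence when $N-1$ is a prime power. We do not re-derive the conditional decoding bound of [PT26].

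### 5.2 Subspace Designs and Clifford Moments

Let $T\subseteq\mathrm{GL}_n(q)$ come from Theorem 1, and fix a subspace $W$ of dimension at least $t$. Inversion preserves $t$-wise uniformity. Hence every $t$-dimensional subspace lies in $gW$ for the same number of $g\in T$. This gives explicit subspace designs with $q^{O(nt)}$ blocks, where blocks may repeat.

Now let $T\subseteq\mathrm{Sp}_{2n}(2)$. Lift a random member to an $n$-qubit Clifford unitary, and multiply it by a uniform Pauli operator. Given $t$ Pauli operators, choose a maximal subset that is independent up to phase. Their conjugates have the correct law up to sign, and the Pauli factor makes the signs uniform and independent. The remaining conjugates are determined by multiplication. Thus a family of size $2^{O(nt)}$ has exactly the $t$-th moments of the Clifford group.

## 6 Conclusion

We have constructed explicit exactly $t$-wise uniform sets of invertible matrices, of size optimal up to a polynomial. We have also proved the Kuperberg–Lovett–Peled conjecture for primitive groups.

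Theorem 3 is an existence statement and depends on the classification of finite simple groups. We make no claim about general imprimitive groups. Our constants are large, and we do not know whether size $q^{(1+o(1))nt}$ is attainable in Theorem 1.

## Appendix A: Some known results

**Fact A.1** [GLT20, Section 1]. For $n\ge3$, let $\rho$ be an irreducible representation of $\mathrm{GL}_n(q)$, and let $j$ be the least level among its twists by characters of the determinant. Then $\dim\rho\ge q^{j(n-j)}$. If $j\ge n/2$, then $\dim\rho>q^{n^2/4-2}$.

**Fact A.2** [LS74]. There is $c>0$ with the following property. A nontrivial irreducible representation of a simple group $\Gamma$ of Lie type has dimension at least $q^{cn}$ if $\Gamma$ is classical with natural module $\mathbb F_q^n$, and at least $|\Gamma|^c$ if $\Gamma$ is exceptional.

**Fact A.3** (O'Nan–Scott and Bochert; see [DM96, Chapters 3–4]). The socle of a primitive group on $X$ is transitive. Either it has order at most $|X|^2$, or it is $\Gamma^l$ acting coordinatewise on $X=X_0^l$, where $l\ge1$ and $\Gamma$ is the socle of an almost simple primitive group on $X_0$. A primitive subgroup of $S_m$ not containing $A_m$ has index at least $\lfloor(m+1)/2\rfloor!$.

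**Fact A.4** ([Sta80]; [BCN89, Section 9.4]). Let $G$ be as in Lemma 7, with Witt index $d\ge2$. Let $P$ stabilize a maximal totally singular subspace $M$, and choose $w_r\in G$ with $\dim(M\cap w_rM)=d-r$. Put $\xi=0,\frac12,1,1,\frac32,2$ for types $O^+_{2d},U_{2d},\mathrm{Sp}_{2d},O_{2d+1},U_{2d+1},O^-_{2d+2}$, respectively. In the unitary cases $q$ is a square.

Then $\mathbb C^{G/P}$ is the sum of inequivalent irreducible representations $\rho_0,\dots,\rho_d$, with $\rho_0$ trivial, and $\rho_j(e_Pw_re_P)=\varphi_j(r)\rho_j(e_P)$. Writing $k_r=|Pw_rP|/|P|$, we have
$$k_r=\binom dr_q q^{\binom r2+\xi r},\qquad k_r\varphi_j(r)=\sum_{u+v=r}(-1)^u\binom ju_q\binom{d-j}v_q q^{\binom u2+\binom v2+\xi v},$$
$$\dim\rho_j=\binom dj_q\,\frac{q^j+q^{d+\xi-j}}{1+q^{d+\xi-j}}\prod_{i=1}^j\frac{1+q^{d+\xi-i}}{1+q^{i-\xi}}.$$
Reversing the order of the numerators shows that the last product is at least $1$ for $j<d$. Hence $\dim\rho_j\ge q^{j(d-j)}$.

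**Fact A.5** [KLP17, Theorem 2.4]. Let $B$ be finite. Let $\mathcal V\subseteq\mathbb Q^B$ be a subspace that contains the constants and is invariant under a transitive group of permutations of $B$. Suppose that $\mathcal V$ is spanned by integer vectors of $\ell_\infty$-norm at most $c_2$, and $\mathcal V^\perp$ by integer vectors of $\ell_1$-norm at most $c_3$. Let $c_1$ be the least positive integer for which some $\gamma\in\mathbb Z^B$ satisfies $\langle\gamma,f\rangle=c_1\mathbb E_Bf$ for all $f\in\mathcal V$. If $c_1\mid N$ and
$$\min(N,|B|-N)\ge C\,c_2c_3^2(\dim\mathcal V)^6\log^6(2c_3\dim\mathcal V),$$
where $C$ is absolute, then some $N$-element subset of $B$ has the same mean as $B$ for every $f\in\mathcal V$.

**Fact A.6** [DP76, Section 4]. For every field $K$, the kernel of $KS_m\to\operatorname{End}((K^a)^{\otimes m})$ is the two-sided ideal generated by the antisymmetrizer $\sum_{g\in S_{a+1}}\operatorname{sgn}(g)g$. It is zero if $m\le a$.

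## Appendix B: Analysis of the correction procedure

### B.1 Proof of Lemma 1

Let $E=W_0+\operatorname{im}x+\operatorname{im}y$. Write $a=\dim W_0$ and $f=\dim E\le a+2t$. For $W_0\subseteq Z\subseteq E$ with $\dim Z=z$,
$$\mathbb P[W\cap E=Z]=\frac{\prod_{i=a}^{z-1}(q^s-q^i)\ \prod_{i=0}^{f-z-1}(q^n-q^{s+i})}{\prod_{i=a}^{f-1}(q^n-q^i)}.\tag{2}$$
To see this, fix $W$ and move a basis adapted to $W_0\subseteq Z\subseteq E$ by a uniform element of $\mathrm{Fix}(W_0)$. The vectors of $Z$ must land in $W$, and the others must be independent modulo $W$. If the dimensions make this impossible, a factor in (2) vanishes.

Suppose that $W\cap E=Z$, and put $K=x^{-1}(Z)$. Some $g\in\mathrm{Fix}(W)$ maps $x$ to $y$ if and only if $y^{-1}(Z)=K$ and $x|_K=y|_K$. This condition does not involve $s$. When it holds, the conditional probability is
$$\prod_{i=0}^{t-\dim K-1}(q^n-q^{s+i})^{-1}.$$
For $s\le n-t$, none of these denominators vanishes. They all cancel against the numerator of (2), because $t-\dim K\le f-z$. What remains is a polynomial in $q^s$ of degree at most $f-a\le2t$. Summing over $Z$ proves the lemma. ∎

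### B.2 Proof of Lemma 2

If $q\le n$, construct $\mathbb F_{q^n}$ in deterministic polynomial time [Sho90]. Take the maps $v\mapsto\sum_{i<t}a_iv^{q^i}$ with $a_i\in\mathbb F_{q^n}$, restricted to $\mathbb F_q^b$ and projected to $\mathbb F_q^a$. The Moore matrix of independent vectors is nonsingular, so these maps take arbitrary values on any $r\le t$ independent vectors. Hence no matrix of rank $1\le r\le t$ is orthogonal to all of them.

If $q>n$, let each diagonal of $A$ list the values, at distinct points, of its own polynomial of degree less than $t$. Let $Y\ne0$ have rank at most $t$. The nonzero entries on its outermost nonzero diagonal give a nonsingular triangular submatrix, so there are at most $t$ of them. The code takes arbitrary values at those positions while vanishing on the other diagonals. Thus $Y\notin\mathcal C^\perp$.

Finally, fix a nontrivial additive character $\psi$ of $\mathbb F_q$. The Fourier coefficients of $(Av_i)_i$ are means of $\psi(\langle Y,A\rangle)$ with $\operatorname{rank}Y\le t$. Under both distributions, such a mean is $1$ for $Y=0$ and $0$ otherwise. ∎

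### B.3 Proof of Lemma 4

By (1) with nodes $0,\dots,2t$,
$$\Phi^L\beta\equiv\sum_{j=0}^{2t}c_j\,\mathbb E_{x\in Y_j}\big[\Phi^LU_{x\to x}\big].$$
Draw $j$ and then $x$ uniformly. This contributes the weight $(2t+1)c_j$, of absolute value at most $q^{3nt}$. It remains to represent $\Phi^LU_{x\to x}$ with weights of absolute value at most $q^{-23nt}$.

**Removing the low levels.** Write $y=(u,v)$ and $y'=(u',v')$ according to $V=V_0\oplus V_1$. For $K\subseteq\mathbb F_q^j$ and $\nu\in\{0,1\}$, put $h_K^\nu(z)=q^{n_\nu\dim K}\mathbf 1[z|_K=0]$. For a uniform matrix $A$, the map $Av$ is uniform among those vanishing on $\ker v$. So $\Phi$ maps $y$ to $y'$ with probability
$$\Phi(y,y')=q^{-nj}\,h^0_{\ker v}(u'-u)\,h^1_{\ker u'}(v'-v).$$

The Möbius function of the subspace lattice is $\mu(K',K)=(-1)^rq^{\binom r2}$, where $r=\dim(K/K')$. Möbius inversion gives
$$\Phi(y,y')=q^{-nj}\sum_{\substack{K'\subseteq K\\ J'\subseteq J}}\mu(K',K)\mu(J',J)\,\mathbf 1[v|_K=0]\,h^0_{K'}(u'-u)\,\mathbf 1[u'|_J=0]\,h^1_{J'}(v'-v).$$
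Let $R$ be the matrix on $Y_j$ obtained by keeping only the terms with $\dim K+\dim J>t/2$.

For fixed $y$, a discarded term $f(y')$ depends only on the restriction of $y'$ to $K+J$. Hence $\sum_{y'\in Y_j}f(y')U_{x\to y'}$ is a combination of measures $U_{x|_{K+J}\to z}$. These act as zero on levels above $t/2$. Therefore $\Phi U_{x\to y}\approx\sum_{y'}R(y,y')U_{x\to y'}$, and by induction
$$\Phi^LU_{x\to x}\approx\sum_yR^L(x,y)\,U_{x\to y}.\tag{3}$$

**Sampling one term.** A term of (3) is indexed by subspaces $K_i'\subseteq K_i$ and $J_i'\subseteq J_i$ and by tuples $y_i=(u_i,v_i)\in Y_j$, for $1\le i\le L$. Put $y_0=x$ and $K_{L+1}=0$. The term vanishes unless $v_0|_{K_1}=0$ and, for all $i$,
$$u_i|_{K_i'}=u_{i-1}|_{K_i'},\quad u_i|_{J_i}=0,\qquad v_i|_{J_i'}=v_{i-1}|_{J_i'},\quad v_i|_{K_{i+1}}=0.\tag{4}$$
Under these conditions $y_{i-1}$ vanishes on $K_i'\cap J_i$, and $y_i$ vanishes on $J_i'\cap K_{i+1}$. Both tuples are injective, so a nonzero term has
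$$K_i'\cap J_i=0,\qquad J_i'\cap K_{i+1}=0.\tag{5}$$

Draw $4L$ uniform $j\times j$ matrices. Output weight zero unless all are in reduced row echelon form and their row spaces satisfy the inclusions, the inequalities $\dim K_i+\dim J_i>t/2$, and (5). Each admissible list of subspaces arises with probability $q^{-4Lj^2}$.

Next draw $u_1,v_1,\dots,u_L,v_L$ in turn, uniformly subject to (4). By (5), there are exactly $q^{n_0(j-\dim K_i'-\dim J_i)}$ choices for $u_i$ and $q^{n_1(j-\dim J_i'-\dim K_{i+1})}$ for $v_i$. Output weight zero if $v_0|_{K_1}\ne0$ or some $y_i$ is not injective. Whenever the weight is zero, take $y=x$. Otherwise output $y=y_L$ with weight
$$w'=q^{4Lj^2}\prod_{i=1}^L\mu(K_i',K_i)\,\mu(J_i',J_i)\,q^{-n_0\dim J_i-n_1\dim K_{i+1}}.$$
This is the coefficient of the term divided by its probability. Thus $\mathbb E[w'U_{x\to y}]$ equals the right side of (3), and the procedure is short.

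**Bounding the weight.** We have $|\mu|\le q^{j^2/2}$ and $5j^2\le20t^2\le nt/12$. Also $n_0,n_1\ge n/3$, and $\dim K_i+\dim J_i>t/2$ for $2\le i\le L$. Hence
$$|w'|\le q^{Lnt/12-(L-1)nt/6}=q^{-(L-2)nt/12}=q^{-23nt}.\qquad∎$$

## Appendix C: Proof of Lemma 7 (Isometry Groups)

Put $t=\lceil10\log_q(D)/n\rceil$. If $n<240t$, take $G$. Otherwise the Witt index satisfies $d\ge(n-2)/2>n/3$. It follows that $d\ge3t$ and $q^{td/3}>D$. We use the notation of Fact A.4.

**Step 1: The stabilizer $P$.** Choose a hyperbolic basis, so that $V=M\oplus V_{\mathrm{an}}\oplus M'$ with $\dim V_{\mathrm{an}}\le2$. Let $A^*$ denote the transpose, conjugated in the Hermitian case. Let $\varepsilon=-1$ in the alternating case and $\varepsilon=1$ otherwise. For $A\in\mathbb F_q^{d\times d}$, define $\tau(A)$ to fix $M\oplus V_{\mathrm{an}}$ pointwise and to send $v\in M'$ to $v+(A-\varepsilon A^*)v$, with the added vector in $M$.

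The map $\tau$ is a homomorphism onto an abelian subgroup $N\le P$. The standard copy of $\mathrm{GL}_d(q)$ in $P$ normalizes $N$, acting by $A\mapsto gAg^*$. By the Levi decomposition of $P$, the subgroup $N\,\mathrm{GL}_d(q)$ has index at most $q^{3d+4}$. Indeed, the remaining parameters are a map $M'\to V_{\mathrm{an}}$, an isometry of $V_{\mathrm{an}}$ and, for symplectic groups in characteristic $2$, the diagonal of the shear.

Let $\rho$ have dimension at most $D$. Suppose that the character $A\mapsto\psi(\langle Y,A\rangle)$ occurs in $\rho\circ\tau$. Then so does the character of $g^{\mathsf T}Y\bar g$, for every $g\in\mathrm{GL}_d(q)$. We claim that $\operatorname{rank}Y<t$.

If not, fix the first $t$ columns $a_i$ of $g$ so that the rows $a_i^{\mathsf T}Y$ are independent. For each of the next $d-2t$ columns $b$, we can prescribe the $t$ values $a_i^{\mathsf T}Y\bar b$ freely. The solutions form an affine space of dimension $d-t$, so one of them is independent of the earlier columns. This gives at least $q^{t(d-2t)}>D$ distinct characters in $\rho$, a contradiction.

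Hence $N'=\tau(\mathcal C)$, with $\mathcal C$ from Lemma 2, satisfies $\rho(e_{N'})=\rho(e_N)$. Let $T_P$ be the product of a left transversal of $N\,\mathrm{GL}_d(q)$ in $P$, the group $N'$, and the $D$-design of $\mathrm{GL}_d(q)$ from Lemma 6. By (P3),
$$|T_P|=D^{O(1)},\qquad\rho(e_{T_P})=\rho(e_P)\quad\text{whenever }\dim\rho\le D.$$

**Step 2: Reduction to one variable.** We output $g_1w_{d-c}g_2$, where $g_1,g_2$ are uniform in $T_P$, the index $c\in\{0,\dots,d\}$ is random, and all three are independent. This kills every representation of dimension at most $D$ with no nonzero $P$-fixed vector. By the dimension bound in Fact A.4, it remains to ensure that
$$\mathbb E\,\varphi_j(d-c)=0\qquad\text{for }1\le j\le t\text{ and for }d-t\le j\le d.\tag{6}$$
The distribution proportional to $k_{d-c}$ satisfies (6), since it gives $e_G$. By the $q$-binomial theorem, its generating function is
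$$p(z)=\prod_{l=0}^{d-1}\frac{z+q^{\xi+l}}{1+q^{\xi+l}}.$$

For $0\le u\le i$, as a function of $r\in\{0,\dots,d\}$,
$$q^{\binom{r-u}2-\binom r2}\binom{d-i}{r-u}_q\Big/\binom dr_q=\text{const}\cdot\prod_{l=0}^{u-1}(1-q^{l-r})\prod_{l=0}^{i-u-1}(q^{d-r-l}-1).$$
Insert this into Fact A.4, once with summation index $u$ and once with $v$. We find that both $\varphi_i(r)$ and $(-q^\xi)^r\varphi_{d-i}(r)$ are polynomials in $q^{-r}$ of degree at most $i$. So each function in (6) is a linear combination of the functions $c\mapsto\zeta^c$, where $\zeta$ runs over the roots of
$$h(z)=\prod_{i=0}^t(z-q^i)(z+q^{\xi+i}).$$
These roots are distinct integers, and one of them is $1$. It therefore suffices to find a polynomial $p'$ of degree at most $d$, congruent to $p$ modulo $h$, whose coefficients are nonnegative and have a common denominator $q^{O(nt)}$.

**Step 3: Rounding.** Let $\eta=q^{-C_0nt}$, for a large constant integer $C_0$. Form $\tilde p$ from the terms of $p$ of degree at least $2t+2$, rounding their coefficients down to multiples of $\eta$. Put
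$$p'=\tilde p+\big((p-\tilde p)\bmod h\big).$$

*Nonnegativity.* For $c\le2t+1$, the coefficient of $z^c$ in $p$ is at least $2^{-d}q^{-c(c+2)}=q^{-O(nt)}$. This is seen by taking $z$ from the first $c$ factors. At each root of $h$, the rounding error has absolute value at most $\eta\,d\,q^{(t+2)d}$. The Lagrange basis polynomials for these roots have coefficients at most $q^{O(t^2)}$ in absolute value. So the low coefficients of $p'$ and $p$ differ by at most $\eta q^{O(nt)}$, and they remain positive for large $C_0$.

*Denominators.* Since $h$ is monic with integer coefficients, $\tilde p$ and $\tilde p\bmod h$ lie in $\eta\mathbb Z[z]$. Since $p$ vanishes at the negative roots of $h$,
$$p\bmod h=\sum_{i=0}^t\frac{p(q^i)}{h'(q^i)}\cdot\frac{h(z)}{z-q^i}.$$
The identity $q^i+q^{\xi+l}=q^i(1+q^{\xi+l-i})$, for $l\ge i$, shows that the denominator of $p(q^i)$ divides $\prod_{l=d-t}^{d-1}(1+q^{\xi+l})$.

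Let $\kappa=\sqrt q$ in the Hermitian case and $\kappa=q$ otherwise. Up to sign, each factor of $h'(q^i)$ is a power of $\kappa$ not exceeding $q^t$, times some $\kappa^a\pm1$ with $a\le2t+4$. Each choice of $a$ and sign occurs at most twice. So every $h'(q^i)$ divides
$$4q^{t(2t+2)}\prod_{a=1}^{2t+4}(\kappa^{2a}-1)^2=q^{O(t^2)}.$$

The common denominator is thus $q^{O(nt)}$, and the design has size $|T_P|^2q^{O(nt)}=D^{O(1)}$.

For $\mathrm{Sp}_n(q)$, the transversal consists of the diagonal shears if $q$ is even, and is trivial otherwise. The element $w_r$ exchanges the vectors of $r$ hyperbolic pairs, with a sign. The polynomial $p'$ is computed by exact rational arithmetic. Hence the design is explicit. ∎

## Appendix D: Proof of Lemma 8 (Alternating Groups)

In the case of subsets, put $a=2$. We apply Fact A.5 with $B=S_m$. Let $\mathcal V$ be spanned by the functions $f_{xy}(g)=\mathbf 1[gx=y]$ and $\operatorname{sgn}\cdot f_{xy}$. This space contains the constants and is invariant under translations. It has $c_2=1$ and dimension at most $2|X|^2$.

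### Bounding $c_3$

Let $\mathcal I\subseteq\mathbb QS_m$ be the annihilator of $\mathbb Q^X$, and let $\mathcal I'$ be its sign twist. By semisimplicity, $\mathcal V^\perp=\mathcal I\cap\mathcal I'=\mathcal I\mathcal I'$.

For words, Fact A.6 gives a generator of $\mathcal I$ of norm $(a+1)!\le|X|^2$.

For subsets, we claim that $\mathcal I$ is generated by the antisymmetrizer on three letters and by $\prod_{i=1}^{k+1}(1-(2i-1\ \,2i))$. Both annihilate every $k$-subset. By Young's rule, the constituents of $\mathbb Q^X$ have shapes $(m-j,j)$ with $0\le j\le k$. Any other shape has at least three rows or at least $k+1$ columns of length two. Its column antisymmetrizer acts nontrivially on its Specht module, and has a conjugate of one of our two elements as a factor. This proves the claim. The generators have norms $6$ and $2^{k+1}$, while $|X|\ge4^k$.

In both cases, $\mathcal V^\perp$ is spanned by products of group elements with one generator and one twisted generator. So $c_3\le|X|^{O(1)}$.

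### Bounding $c_1$

We first find a positive integer $b\le|X|^{O(1)}$ and $\gamma_0\in\mathbb ZS_m$ that acts on $\mathbb Q^X$ as $b\,e_{S_m}$.

**Words.** Suppose that $\gamma\in\mathbb ZS_m$ acts by a matrix divisible by a prime $p$. By Fact A.6 over $\mathbb F_p$, we have $\gamma=\gamma'+p\gamma''$, where $\gamma',\gamma''\in\mathbb ZS_m$ and $\gamma'$ acts as zero. Removing one prime at a time shows that every integer matrix in the image of $\mathbb QS_m$ lies in the image of $\mathbb ZS_m$. So $b$ may be any common multiple of the orbit sizes, which are multinomial coefficients with $a$ parts.

By Legendre's formula, the exponent of $p$ in such a coefficient is at most $\sum_{i\ge1}\min(a,\lfloor m/p^i\rfloor)$. Write $\ell(s)=\operatorname{lcm}(1,\dots,s)=2^{O(s)}$. We may take
$$b=\prod_{j=1}^a\ell(\lfloor m/j\rfloor)=a^{O(m)}.$$

**Subsets.** Let $\Theta_j$ be the average of $e_{\mathrm{Sym}(S)}$ over all $j$-subsets $S$. Fix $k$-subsets $x,y$, and let $f=|x\cup y|$. In terms of falling factorials, the event $S\cap(x\cup y)=Z$ has probability $(j)_{|Z|}(m-j)_{f-|Z|}/(m)_f$. Given this event, the probability of mapping $x$ to $y$ is $1/\binom j{|x\cap Z|}$ if $x\setminus Z=y\setminus Z$, and zero otherwise. So for $k\le j\le m$, the action of $\Theta_j$ is a polynomial in $j$ of degree at most $2k$.

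Lagrange coefficients for consecutive integer nodes are integers at integer arguments. Hence $e_{S_m}=\Theta_m$ acts as an integer combination of $\Theta_k,\dots,\Theta_{3k}$.

Every binomial coefficient $\binom ji$ with $j\le3k$ divides $\ell(3k)$. By the argument for words with $a=2$, the element $\ell(3k)e_{\mathrm{Sym}(S)}$ acts on subsets as an element of $\mathbb Z\,\mathrm{Sym}(S)$ whenever $|S|\le3k$. Also, $\binom mj$ divides $\binom m{3k}\binom{3k}j$. We may therefore take
$$b=\binom m{3k}\ell(3k)^2\le(m/k)^{3k}2^{O(k)}\le|X|^{O(1)}.$$

In either case, put $\gamma=\gamma_0\sum_{g\in S_{a+1}}g$. On $\mathbb Q^X$ it acts as $b(a+1)!\,e_{S_m}$. On $\mathbb Q^X\otimes\operatorname{sgn}$, both $\gamma$ and $e_{S_m}$ act as zero. Thus $c_1\le b(a+1)!\le|X|^{O(1)}$.

### Completing the proof

Let $N$ be the least multiple of $c_1$ that reaches the threshold in Fact A.5. Then $N\le|X|^{O(1)}$. If $m!<2N$, take $A_m$. Otherwise Fact A.5 gives an $N$-element set $T\subseteq S_m$ with the correct means on $\mathcal V$. This space contains the indicator of $A_m$ and its product with each $f_{xy}$. Hence $T\cap A_m$ is nonempty and $X$-uniform in $A_m$. ∎
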